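# A Short Proof that Graphical Time Warping Is a Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical time warping (GTW) aligns many pairs of curves at once. It minimizes the sum of their dynamic time warping costs plus $\kappa_1\ge 0$ times the total area between neighboring warping paths. Wang et al. showed that one maximum flow computation finds a global optimum, by an argument with five lemmas that relies on the duality between directed cuts and circuits in planar graphs. We prove their theorem from one elementary lemma, which compares two integers on each vertical line of the warping grid. The only outside result used is the max-flow min-cut theorem. The network and the assumptions are the original ones: a common grid with the three standard steps, nonnegative matching costs, and an arbitrary neighborhood graph. We also correct a constant. The coupling capacity should be $\kappa_1/2$, and a small example shows that the printed value $2\kappa_1$ can give a suboptimal alignment.

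## 1 Introduction

Dynamic time warping (DTW) aligns two curves by finding a cheapest monotone path in a grid [2]. When many pairs are aligned, their paths are often expected to resemble each other, as for adjacent pixels of a movie. Wang, Miller, Poskanzer, Wang, Tian and Yu [1] modeled this by penalizing the area between neighboring paths. Their main result, Theorem 1 of [1], is that the coupled problem is solved exactly by a maximum flow. This reduction underlies later work on chromatography alignment [3] and on specialized flow algorithms [4].

The difficulty is to show that the cuts really describe warping paths. The proof in [1] first shows that both sides of a minimum cut are connected within each dual grid, and that the cut is directed. It then quotes a planar duality theorem to turn the cut into a circuit, deletes an auxiliary edge, and checks the DTW constraints. The area term is handled by a separate case analysis.

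In this paper we read the path directly from the cut. The infinite capacities force the cut to select one edge in each vertical strip of the grid. They also force each selected edge to start no lower than the previous one ends. Such a selection is exactly a warping path. Both directions of the correspondence follow at once, and no connectivity argument, duality theorem or flow decomposition is needed.

The ingredients have a long history. The network, including its infinite reverse arcs, is that of [1], where strips are also used to count area. For a single pair of shapes, Schmidt et al. [6] proved an equivalence between shortest paths and cuts, and Uchida et al. [7] used cuts for a non-Markovian form of DTW. Infinite arcs that enforce closure go back at least to Picard [8]. Using them to select one level in each column is the device of Ishikawa [9] and of Li et al. [10], and these are the arguments closest to ours. Our lemma is also a version, with diagonal steps, of the classical bijection between lattice paths and Young diagrams. The contribution here is to apply the column argument to the unchanged GTW network, where it makes the rest of the original proof unnecessary.

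## 2 Problem Formulation

We are given $N$ pairs of curves $(x_n,y_n)$. Each $x_n$ has length $K\ge2$ and each $y_n$ has length $M\ge 2$. The theorem in [1] is stated for $M=K$.

**Definition 1 – warping path.** The grid $G$ has vertices $(i,j)$ with $1\le i\le K$ and $1\le j\le M$. Its directed edges are the steps $(1,0)$, $(0,1)$ and $(1,1)$ between these vertices. A *warping path* is a directed path from $(1,1)$ to $(K,M)$.

**Definition 2 – alignment cost.** Let $d_n(i,j)=g(x_n[i]-y_n[j])$, where $g$ is any nonnegative function. The cost $\mathrm{cost}_n(P)$ is the sum of $d_n$ over the vertices of $P$. Give each edge $e$ the weight $w_n(e)$ equal to $d_n$ at its initial vertex. Then

$$\mathrm{cost}_n(P)=d_n(K,M)+\sum_{e\in P}w_n(e).\tag{1}$$

**Definition 3 – faces.** The edges of $G$ divide the rectangle $[1,K]\times[1,M]$ into triangles of area $1/2$. We add two outer faces: $s$ borders the bottom and right sides, and $t$ borders the top and left sides. Every edge $e$ then has a face $r(e)$ on its right and a face $\ell(e)$ on its left. *Strip* $i$, for $1\le i<K$, is the region between the vertical lines at $i$ and $i+1$.

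**Definition 4 – distance between paths.** A warping path $P$ crosses each strip along exactly one edge. Let $B(P)$ consist of $s$ and, in each strip, the triangles below that edge. The distance $\mathrm{dist}(P,Q)$ is the area between $P$ and $Q$. A triangle lies between the paths when it is below exactly one of them, so

$$\mathrm{dist}(P,Q)=\tfrac12\,\bigl|B(P)\,\triangle\,B(Q)\bigr|.\tag{2}$$

Let $\mathit{Neib}$ be the edge set of any undirected graph on $\{1,\dots,N\}$, and let $\kappa_1\ge0$. The GTW problem is to minimize, over all $N$-tuples of warping paths,

$$f(P_1,\dots,P_N)=\sum_{n=1}^N \mathrm{cost}_n(P_n)+\kappa_1\sum_{\{m,n\}\in \mathit{Neib}}\mathrm{dist}(P_m,P_n).\tag{3}$$

## 3 Methods

We recall the network of [1], state the equivalence, and prove it.

### 3.1 Graph construction

**Definition 5 – GTW graph.** The nodes are $N$ copies of each triangle, together with a source $s$ and a sink $t$ shared by all copies. There are three kinds of arcs, and parallel arcs are kept.

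- In copy $n$, each edge $e$ of $G$ gives an arc $r(e)\to\ell(e)$ of capacity $w_n(e)$.
- In copy $n$, each edge $e$ also gives a reverse arc $\ell(e)\to r(e)$ of capacity $\infty$.
- For each $\{m,n\}\in\mathit{Neib}$, copies $m$ and $n$ of each triangle are joined by two opposite *coupling arcs*, each of finite capacity $\kappa_2\ge0$.

**Definition 6 – cut.** A *cut* is a set $S$ of nodes with $s\in S$ and $t\notin S$. Its capacity $\mathrm{cap}(S)$ is the total capacity of the arcs leaving $S$. We write $S_n$ for the set of faces whose $n$th copy lies in $S$.

### 3.2 Equivalent problem

We will show that, for $\kappa_2=\kappa_1/2$, minimizing (3) is the same problem as finding a minimum cut.

To pass from flows to cuts we use the max-flow min-cut theorem [5] in its usual form. If a finite network with nonnegative capacities has a cut of finite capacity, then it has a maximum flow. For any maximum flow, the nodes reachable from $s$ in the residual graph form a minimum cut.

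### 3.3 Proof of equivalence

Let $A$ be a set of faces with $s\in A$ and $t\notin A$. Call an edge $e$ *forward* if $r(e)\in A$ and $\ell(e)\notin A$. Call it *backward* if $\ell(e)\in A$ and $r(e)\notin A$.

**Lemma 1.** There is no backward edge if and only if $A=B(P)$ for a warping path $P$. In that case the edges of $P$ are exactly the forward edges, so $P$ is unique.

*Proof.* The faces met in a strip form a stack, with $s$ at the bottom and $t$ at the top. Consecutive faces are separated by a non-vertical edge, whose right face is the lower one. Hence no non-vertical edge is backward if and only if, in each strip $i$, the set $A$ consists of the faces below some edge $e_i$. Either side of the claimed equivalence implies this, so assume it. The forward non-vertical edges are then $e_1,\dots,e_{K-1}$.

Let $e_i$ run from $(i,b_i)$ to $(i+1,a_{i+1})$, and put $a_1=1$ and $b_K=M$. For the vertical edge $e$ from $(i,j)$ to $(i,j+1)$,

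$$\ell(e)\in A\iff j<a_i,\qquad\qquad r(e)\in A\iff j<b_i.$$

Indeed, a triangle is below the selected edge of its strip exactly when its vertical side is. The values of $a_1$ and $b_K$ cover the outer faces, $\ell(e)=t$ for $i=1$ and $r(e)=s$ for $i=K$.

Thus $e$ is backward when $b_i\le j<a_i$ and forward when $a_i\le j<b_i$. So there is no backward edge if and only if $a_i\le b_i$ for all $i$. This is exactly the condition that $e_1,\dots,e_{K-1}$ extend to a warping path $P$, that is, that $A=B(P)$. The extension climbs from $(i,a_i)$ to $(i,b_i)$ for each $i$, so its vertical edges are exactly the forward vertical edges. ∎

**Theorem 1.** Let $\kappa_2=\kappa_1/2$ and $c=\sum_n d_n(K,M)$. The relations $S_n=B(P_n)$ define a bijection between cuts $S$ of finite capacity and $N$-tuples of warping paths, under which

$$\mathrm{cap}(S)=f(P_1,\dots,P_N)-c.$$

Hence the minimum cuts correspond exactly to the global minimizers of $f$. In particular, the cut obtained from any maximum flow gives a global minimizer.

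*Proof.* A cut has finite capacity exactly when no reverse arc leaves it, that is, when no $S_n$ has a backward edge. Lemma 1 therefore gives the bijection.

Within copy $n$, the arcs leaving such a cut come from the forward edges, which are the edges of $P_n$. Between neighboring copies $m$ and $n$, one coupling arc leaves for each triangle in $S_m\triangle S_n$, and no other does. By (1) and (2),

$$\begin{aligned}\mathrm{cap}(S)&=\sum_n\sum_{e\in P_n}w_n(e)+\kappa_2\sum_{\{m,n\}\in\mathit{Neib}}|S_m\triangle S_n|\\&=\sum_n\mathrm{cost}_n(P_n)-c+2\kappa_2\sum_{\{m,n\}\in\mathit{Neib}}\mathrm{dist}(P_m,P_n).\end{aligned}\tag{4}$$

For $2\kappa_2=\kappa_1$ this is $f-c$. Warping paths exist, so finite cuts exist, and the max-flow min-cut theorem gives the last assertion. ∎

**Corollary 1.** If $\kappa_1=\kappa_2=0$, each path obtained from a minimum cut is an optimal DTW path for its own pair.

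*Proof.* The objective (3) is then a sum of independent DTW objectives. ∎

### 3.4 The resulting algorithm

Build the GTW graph with $\kappa_2=\kappa_1/2$ and compute a maximum flow. Let $S$ be the set of nodes reachable from $s$ in the residual graph. For each $n$, output the forward edges of $S_n$. Apart from the value of $\kappa_2$, this is the algorithm of [1].

## 4 An Example: The Coupling Constant

The equivalence in [1] is printed with $\kappa_2=2\kappa_1$. This inverts a factor, since Lemma 4 of that paper agrees with our equation (2). Identity (4) holds for every $\kappa_2\ge 0$. It shows that the printed network solves (3) with $4\kappa_1$ in place of $\kappa_1$. The slip only rescales a tuning parameter, but it does affect the literal statement.

**The printed constant can miss the optimum.** Take two neighboring pairs with $K=M=3$, $g(z)=z^2$ and $\kappa_1=1/4$, where

$$x_1=y_2=(0,0,1),\qquad y_1=x_2=(0,1,1).$$

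Here $c=0$. Each pair has exactly one path of cost zero:

$$P_1:\ (1,1),(2,1),(3,2),(3,3),\qquad P_2:\ (1,1),(1,2),(2,3),(3,3).$$

Every other path costs at least $1$. Six triangles lie between $P_1$ and $P_2$, so $f(P_1,P_2)=3/4$, and $(P_1,P_2)$ is the unique optimum.

With $\kappa_2=2\kappa_1=1/2$, the cut for $(P_1,P_2)$ has capacity $3$. The cut for two diagonal paths has capacity $2$. No minimum cut therefore gives the optimum.

## 5 Discussion

Lemma 1 does not involve the weights. The proof consequently applies to any nonnegative edge weights $w_n(e)$, with the cost of a path taken to be the sum of its weights and with $c=0$. This includes the direction and off-diagonal penalties considered in [1].

A window is imposed by giving weight $\infty$ to the forbidden edges. The finite cuts then correspond to the tuples that avoid these edges, and the conclusion holds provided each pair has an allowed path. For partial matching, zero weights on boundary edges let a prefix or suffix be skipped at no alignment cost. The area is then measured between the full corner-to-corner paths.

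Since the network is unchanged, we claim no improvement in running time.

## 6 Conclusion

On the standard warping grid, the infinite arcs of the GTW graph say precisely that the source side of a cut is, in each copy, the region below a warping path. The boundary of this region carries the alignment cost, and the symmetric difference of two regions measures the area penalty. With coupling capacity $\kappa_1/2$, the cut capacity is the GTW objective up to an additive constant, and global optimality follows.
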